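# One Group at a Time: A Short Proof of Posterior Contraction for Boosted Hierarchical Dirichlet Process Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hierarchical Dirichlet process mixtures, and their boosted version with a Pitman–Yor parent, estimate several related densities at once. Catalano, De Blasi, Lijoi and Prünster (2022) obtained their posterior contraction rates by building a Schwartz theory for partially exchangeable data. We give a short elementary proof of their main theorem, which concerns supersmooth densities. Conditioning on all groups but one leaves a one-sample problem, in which the hierarchy enters through a single inequality for the Pitman–Yor urn. The proof needs no tests, Kullback–Leibler neighborhoods or mixed moments, and it yields a smaller power of the logarithm. Under ordinary smoothness the same argument shows that a polynomial imbalance between the sample sizes causes no loss in the rate.

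**Keywords:** Bayesian asymptotics, Gaussian mixtures, hierarchical Dirichlet process, Pitman–Yor process, posterior contraction rates, stick-breaking, unbalanced samples.

## 1. Introduction

When data come in related groups, it is natural to let the groups share mixture components. The hierarchical Dirichlet process (HDP) of Teh et al. (2006) does this by centering the mixing distributions of all groups at a common random parent. The boosted HDP (bHDP) allows the parent to be a Pitman–Yor process. Nguyen (2016) studied the HDP posterior, including the effect of the other groups on a given one, as the number of groups grows. For a fixed number of groups, contraction rates were established by Catalano et al. (2022), henceforth CDLP. Their main result, Theorem 3, treats true densities on $\mathbb R^d$ that are Gaussian mixtures with tail parameter $r_0\ge2$. It gives the rate

$$n_\wedge^{-1/2}(\log n_\vee)^{(d+d/r_0+2)/2},\tag{1}$$

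where $n_\wedge$ and $n_\vee$ are the smallest and the largest sample size.

The proof in CDLP handles all groups jointly. It combines marginal tests into a union–intersection test and introduces reinforced Kullback–Leibler neighborhoods. The prior mass of these is bounded through a Dirichlet small-ball estimate and the mixed moments of the Pitman–Yor process, which are computed from stable random measures. The proof also imports the testing, entropy and approximation theory for Dirichlet mixtures from Shen et al. (2013) and Ghosal and van der Vaart (2017).

We treat one group at a time, in three steps.

1. Given the other groups, the weights and the covariance matrix of the chosen group keep their prior law. Each of its atoms is still a fresh draw from the base measure with probability at least of order $1/n_\vee$.
2. The numerator in Bayes' formula is bounded by Markov's inequality, whatever the law of the atoms.
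3. The denominator is bounded by prescribing the first few sticks and atoms.

The only outside results used for the main theorem are the stick-breaking representation, the Pitman–Yor prediction rule and Carathéodory's theorem. The term $d/r_0$ disappears from (1), and each group receives its own rate.

Several of the tools have a history. Step 1 uses the latent variables of the Chinese restaurant franchise (Teh et al., 2006). Splitting the likelihood ratio into two square roots, one of which is bounded by its maximum, goes back to Walker and Hjort (2001). Bariletto and Walker (2026) also control the maximal likelihood ratio on a sieve, to prove consistency of Gaussian mixtures without tail conditions on the base measure. Truncating the stick-breaking series to form a sieve is due to Shen et al. (2013). Discretization by moment matching comes from Ghosal and van der Vaart (2001, 2007); see Saha and Guntuboyina (2020) for a multivariate version. We prove the forms of these tools that we need. Our contribution is the reduction in step 1 and the short argument that it permits.

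Section 2 fixes notation and Section 3 states the results. Section 4 presents the reduction and the one-sample bound, from which Section 5 derives the main theorem. Section 6 lists some open questions. The remaining proofs are in Section 7.

## 2. Background and preliminaries

**Sets and norms.** We write $B_a=[-a,a]^d$, and $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For symmetric matrices, $S\ge S'$ means that $S-S'$ is positive semidefinite. Constants, including those implied by $\lesssim$ and $O(\cdot)$, depend neither on the sample sizes nor on the data. The value of $C$ may change between statements.

**Distances.** The Hellinger distance is given by $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2=2-2\int\sqrt{pq}$. It dominates the total variation distance, so all our rates hold for that distance too.

**Gaussian mixtures.** The $N(0,\Sigma)$ density is $\phi_\Sigma$, and $p_{F,\Sigma}(x)=\int\phi_\Sigma(x-z)F(dz)$.

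**Dirichlet process.** By Sethuraman (1994), $F\sim\mathrm{DP}(\theta,H)$ can be represented as

$$F=\sum_{k\ge1}W_k\delta_{Z_k},\qquad W_k=V_k\prod_{l<k}(1-V_l),\tag{2}$$

where the sticks $V_k$ are iid $\mathrm{Beta}(1,\theta)$ and, independently, the atoms $Z_k$ are iid from $H$. Since $1-V_k$ has distribution function $t^\theta$, for $s>0$, $v\in[0,1]$ and $\delta\in(0,1)$ we have

$$\mathbb E(1-V_k)^s=\frac{\theta}{\theta+s},\qquad \mathbb P(|V_k-v|\le\delta)\ge\min(\delta^\theta,\theta\delta).\tag{3}$$

**Pitman–Yor process.** Let $\tilde F\sim\mathrm{PY}(\alpha^*,\theta^*,F^*)$ with $\alpha^*\in[0,1)$ and $\theta^*>0$, and let $\xi_1,\xi_2,\dots$ be iid from $\tilde F$ given $\tilde F$. Suppose that $F^*$ is nonatomic. Given $\xi_1,\dots,\xi_t$, with $h$ distinct values among them, $\xi_{t+1}$ is a fresh draw from $F^*$ with probability $(\theta^*+h\alpha^*)/(\theta^*+t)$ (Pitman, 1996). In particular, for every Borel set $U$,

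$$\mathbb P(\xi_{t+1}\in U\mid\xi_1,\dots,\xi_t)\ge\frac{\theta^*}{\theta^*+t}\,F^*(U).\tag{4}$$

This inequality extends to every $F^*$, by writing $F^*$ as the image of a nonatomic law.

## 3. Contraction rates for boosted hierarchical Dirichlet process mixtures

### 3.1 The model

There is a fixed number $m$ of samples $\boldsymbol X_i=(X_{i,1},\dots,X_{i,n_i})$ in $\mathbb R^d$, collected in $\boldsymbol X$. The bHDP mixture model is

$$\tilde F\sim\mathrm{PY}(\alpha^*,\theta^*,F^*),\qquad F_i\mid\tilde F\overset{\rm iid}\sim\mathrm{DP}(\theta,\tilde F),\qquad\Sigma_i\overset{\rm iid}\sim G,$$

with the covariance matrices independent of the random measures. Given these, the observations are independent and $X_{i,j}$ has density $p_i=p_{F_i,\Sigma_i}$. The HDP is the case $\alpha^*=0$. We denote the posterior by $\Pi(\cdot\mid\boldsymbol X)$ and set $n_+=\sum_in_i\le mn_\vee$.

### 3.2 Rates and smoothness

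Under the true law, the samples are independent and $\boldsymbol X_i$ is iid from a density $p_{0,i}$. All limits are taken as $n_\wedge\to\infty$.

**Definition 1** *A sequence $\epsilon_i$ is a contraction rate for group $i$ if $\Pi(d_H(p_i,p_{0,i})\ge M\epsilon_i\mid\boldsymbol X)\to0$ in probability under the true law, for every sequence $M\to\infty$. Joint contraction rates are defined in the same way for the distance $(\sum_id_H(p_i,p_{0,i})^s)^{1/s}$, where $s\ge1$.*

By a union bound, the maximum of the $m$ group rates is a joint rate for every $s$.

**Definition 2** *A density $p_0$ on $\mathbb R^d$ is*

- *supersmooth with tail parameter $r\ge2$ if $p_0=p_{F_0,\Sigma_0}$ and $F_0(B_a^c)\lesssim e^{-c_0a^r}$ for some $c_0>0$ and all $a>0$. The value $r=\infty$ means that $F_0$ has compact support.*
- *$\beta$-smooth with tail parameter $\tau>0$ if the following hold for a function $L\geq0$ and constants $c_0,c_1,\varepsilon>0$, where $\underline\beta$ is the largest integer strictly below $\beta$. First, $p_0(x)\lesssim e^{-c_0\|x\|^\tau}$. Second, the partial derivatives of order $|k|=\underline\beta$ satisfy $|\partial^kp_0(x+y)-\partial^kp_0(x)|\le L(x)e^{c_1\|y\|^2}\|y\|^{\beta-\underline\beta}$ for all $x,y$. Third, the functions $(L/p_0)^{(2\beta+\varepsilon)/\beta}$ and $(|\partial^kp_0|/p_0)^{(2\beta+\varepsilon)/|k|}$, for $1\le|k|\le\underline\beta$, are $P_0$-integrable.*

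The second notion is that of Shen et al. (2013) and plays no part in the main theorem. CDLP print it with the exponent $(2\beta+\varepsilon)/\beta$ for every $k$. We keep the original exponents, which the underlying approximation theorem requires.

### 3.3 Main result

We use the following conditions on the prior, in which all constants are positive.

**(G1)** $G(\|\Sigma^{-1}\|\ge s)\le b_2e^{-C_2s^{a_2}}$ for all large $s$.

**(G2)** For some $\gamma$, $G(\|\Sigma-\Sigma_{0,i}\|\le\delta)\ge\delta^\gamma$ for all small $\delta$ and all $i$.

**(F$_r$)** For every $A$ there is $\gamma$ such that $F^*(\{y:\|y-z\|\le\delta\})\ge\delta^\gamma$ for all small $\delta$ and all $\|z\|\le A(\log(1/\delta))^{1/r}$.

**Theorem 3** *Let $p_{0,i}=p_{F_{0,i},\Sigma_{0,i}}$ be supersmooth with tail parameter $r_{0,i}$ for $i=1,\dots,m$, and let $r_0=\min_ir_{0,i}$. Assume* (G1), (G2) *and* (F$_{r_0}$)*. Then*

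$$\epsilon_i=n_i^{-1/2}(\log n_i)^{(d+1)/2}(\log n_\vee)^{1/2}$$

*is a contraction rate for group $i$. Hence $n_\wedge^{-1/2}(\log n_\vee)^{(d+2)/2}$, and a fortiori* (1)*, is a joint contraction rate.*

No relation between the sample sizes is required. Of the four prior conditions in display (5) of CDLP we keep only the second, which is (G1).

Conditions (G2) and (F$_{r_0}$) make explicit the two polynomial small-ball bounds that CDLP use in proving their Proposition 8, although their Theorem 3 does not list them. Condition (F$_r$) holds if $F^*$ has a density bounded below by a multiple of $e^{-C\|z\|^r}$, so a Gaussian $F^*$ satisfies it for all $r\ge2$. For $r=\infty$ any positive continuous density suffices. The proof of Theorem 3 uses the condition only at points $z$ in the supports of the $F_{0,i}$.

CDLP attribute their bound on $F^*$ to positivity and continuity. In general, however, a quantitative assumption is unavoidable, as the next example shows.

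**Example 1** Let $m=d=1$, let $G$ be inverse gamma and let $p_0=(\phi_1+\phi_2)/2$, which is supersmooth with $r_0=2$. There is an $F^*$ with a positive continuous density and sub-Gaussian tails for which (1) is not a contraction rate. See Section 7.5.

The fourth condition in display (5) of CDLP, taken with $s_1=\dots=s_d=\sigma^{-2}$ and $t=\delta$, implies

**(G3)** $G(\|\Sigma-\sigma^2I\|\le\delta)\ge b_4\delta^{a_5}e^{-C_3\sigma^{-\kappa}}$ for all $\sigma,\delta\in(0,1)$.

Under (F$_2$), this can replace (G2) in Theorem 3. Indeed, for a small fixed $\sigma$ we have $p_{0,i}=p_{F,\sigma^2I}$ with $F=F_{0,i}*N(0,\Sigma_{0,i}-\sigma^2I)$, and this representation has tail parameter 2. Condition (G3) also gives a companion result for ordinary smoothness.

**Theorem 4** *Let $p_{0,i}$ be $\beta_i$-smooth with tail parameter $\tau$ for $i=1,\dots,m$. Assume* (G1), (G3) *and* (F$_\tau$)*. Set $d^*=\max(d,\kappa)$ and suppose that $\Lambda=(\log n_\vee)^{d+d/\tau}=o(n_\wedge)$. Then*

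$$\epsilon_i=(\Lambda/n_i)^{\beta_i/(2\beta_i+d^*)}(\log n_i)^{1/2}$$

*is a contraction rate for group $i$.*

With $\beta=\min_i\beta_i$, Theorem 4 of CDLP gives $(n_\vee/n_\wedge)^{1/2}n_\vee^{-\beta/(2\beta+d^*)}$ times a larger power of $\log n_\vee$. That bound ceases to vanish once $n_\vee\ge n_\wedge^{1+2\beta/d^*}$. The rate above has the same order under any polynomial imbalance as it has for equal sample sizes.

## 4. Posterior asymptotics for a single group

Fix $i$. Write $n=n_i$, $p=p_i$, $p_0=p_{0,i}$, $\Sigma=\Sigma_i$ and $Y_j=X_{i,j}$, and let $V=(V_k)$ and $Z=(Z_k)$ be the sticks and atoms of $F_i$ in (2). Let $Q$ be the conditional law of $(V,Z,\Sigma)$, under the model, given the other samples $\boldsymbol X_{-i}$.

Given $(V,Z,\Sigma)$, the sample $\boldsymbol Y=\boldsymbol X_i$ is independent of $\boldsymbol X_{-i}$. Bayes' formula therefore gives, for any event $\mathcal A$ concerning group $i$,

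$$\Pi(\mathcal A\mid\boldsymbol X)=Q(\mathcal A\mid\boldsymbol Y)=\frac1D\int_{\mathcal A}R(p)\,dQ,\qquad R(p)=\prod_{j=1}^n\frac{p(Y_j)}{p_0(Y_j)},\qquad D=\int R(p)\,dQ.\tag{5}$$

Under the true law, $Q$ and $\boldsymbol Y$ are independent. We may thus regard $Q$ as a fixed prior for one iid sample, provided that our bounds do not depend on $\boldsymbol X_{-i}$. The next lemma is all that we need to know about the hierarchy.

**Lemma 5** *For almost every $\boldsymbol X_{-i}$, the blocks $V$, $Z$ and $\Sigma$ are independent under $Q$, the $V_k$ are iid $\mathrm{Beta}(1,\theta)$ and $\Sigma\sim G$. Moreover, for all $K$ and all Borel sets $U_1,\dots,U_K$,*

$$Q(Z_1\in U_1,\dots,Z_K\in U_K)\ge\Big(\frac{\theta^*}{\theta^*+n_++K}\Big)^K\prod_{k=1}^KF^*(U_k).$$

The following theorem reduces contraction to a lower bound on $D$. It assumes nothing about the atoms.

**Theorem 6** *Let $Q$ be any law of $(V,Z,\Sigma)$ under which the $V_k$ are iid $\mathrm{Beta}(1,\theta)$ and $\Sigma\sim G$, where $G$ satisfies* (G1)*. Let $Y_1,\dots,Y_n$ be iid from any density $p_0$. There are $C$ and $n_0$, depending only on $d$, $\theta$ and $G$, such that for all $n\ge n_0$ and all integers $N\ge(\log n)^2$,*

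$$\mathbb E\,Q\Big(d_H^2(p,p_0)>\frac{CN\log n}{n}\,\Big|\,\boldsymbol Y\Big)\le\mathbb P(D<N^{-N/4})+nP_0(B_n^c)+3N^{-N/12}.$$

## 5. Derivation of the contraction rates

To bound $D$ from below, a one-sided approximation of the true density is enough. We keep the notation of Section 4.

**Proposition 7** *Assume* (F$_r$)*, fix $A,b>0$ and set $a=A(\log n)^{1/r}$. There are $c,C>0$ such that the following holds for all large $n$. For every $\sigma\in[1/n,1]$, every $S\ge\sigma^2I$ and every probability $H$ on $B_a$, the law $Q$ of Lemma 5 satisfies*

$$Q\big(p\ge p_{H,S}-n^{-b}\text{ on }\mathbb R^d\big)\ge n_+^{-C\bar K}\,G(\|\Sigma-S\|\le n^{-c}),\qquad\bar K=\Big(\log n+\frac a\sigma\sqrt{\log n}\Big)^d.$$

**Proof of Theorem 3** Write $p_0=p_{F_0,\Sigma_0}$ and let $N=\lceil(\log n)^d\log n_\vee\rceil$, so that $N\ge(\log n)^2$. Take $a=A(\log n)^{1/r_0}$ with $A$ so large that $F_0(B_a^c)\lesssim n^{-d-4}$, and let $H=F_0(\cdot\mid B_a)$. Since $\phi_{\Sigma_0}$ is bounded, $p_{H,\Sigma_0}\ge p_0-n^{-d-3}$ for large $n$.

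Apply Proposition 7 with $S=\Sigma_0$, a fixed $\sigma$ and $b=d+3$. As $r_0\ge2$, we have $\bar K\lesssim(\log n)^d$. Together with (G2), this gives

$$Q(p\ge p_0-2n^{-d-3}\text{ on }\mathbb R^d)\ge e^{-CN}.\tag{6}$$

Since $P_0$ has a finite second moment, $nP_0(B_n^c)\to0$. Also, $nP_0(B_n\cap\{p_0<n^{-d-2}\})\le2^d/n$. So, with probability tending to one, $p_0(Y_j)\ge n^{-d-2}$ for all $j$. In that case every $p$ in the event in (6) has $R(p)\ge(1-2/n)^n\ge1/16$, and hence

$$D\ge e^{-CN}/16\ge N^{-N/4}$$

for large $n$. The right side in Theorem 6 therefore tends to zero, uniformly in $\boldsymbol X_{-i}$. Since $N\log n/n\lesssim\epsilon_i^2$, the claim follows from (5). ∎

## 6. Future developments

The other samples enter the proof only through the fact that they use at most $n_+$ draws from the parent. A posterior bound on the number of draws actually used might reduce the remaining factor $\log n_\vee$, and we do not claim that our logarithmic powers are optimal.

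The parent enters only through (4), so any parent with that property is covered. Pitman–Yor processes at the group level are not covered, because their weights decay too slowly for estimate (7) below. That extension, raised by CDLP, needs a further idea.

## 7. Proofs

Sections 7.1–7.3 complete the proof of Theorem 3. Sections 7.4 and 7.5 are not needed for it.

### 7.1 Proof of Lemma 5

Represent every $F_l$ as in (2). Given $\tilde F$, the atoms $Z_{l,k}$ of all groups are iid from $\tilde F$. Generate the data as

$$X_{l,j}=Z_{l,s_{l,j}}+\Sigma_l^{1/2}e_{l,j},$$

where the label $s_{l,j}$ is drawn from the weights of group $l$ and $e_{l,j}$ is standard Gaussian. In this construction $V$, $\Sigma$ and the pair $(Z,\boldsymbol X_{-i})$ are independent, which proves the first assertion.

Now condition on the labels, covariance matrices and Gaussian errors of the other groups. These are independent of all the atoms, and the labels select at most $n_+$ atoms $Z_{l,k}$ with $l\ne i$. The selected atoms, followed by $Z_1,Z_2,\dots$, form a sample from $\tilde F$. Condition also on the selected atoms. Then $K$ applications of (4) give the stated lower bound. The conditioning variables determine $\boldsymbol X_{-i}$, so averaging gives the same bound conditionally on $\boldsymbol X_{-i}$.

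It suffices to check the bound for $U_k$ in a countable generating algebra, so one exceptional set serves for all $U_k$. That set is Lebesgue null, because $\boldsymbol X_{-i}$ has a positive density under the model. ∎

### 7.2 Proof of Theorem 6

Since $d_H^2\le2$, we may assume that $N\le n$. Set $T=n^{1/a_2}$, $\eta=n^{-d-1}$ and

$$\mathcal S=\Big\{\|\Sigma^{-1}\|\le T^2,\ \sum_{k>N}W_k\le\eta T^{-d}\Big\}.$$

We have $\sum_{k>N}W_k=\prod_{k\le N}(1-V_k)$. Apply Markov's inequality to this product raised to the power $\sqrt N\ge\log n$. By (3) and (G1), for large $n$,

$$Q(\mathcal S^c)\le b_2e^{-C_2n^2}+(T^d/\eta)^{\sqrt N}(\theta/\sqrt N)^N\le b_2e^{-C_2n^2}+e^{O(N)}N^{-N/2}\le N^{-N/3}.\tag{7}$$

Next we bound $R$ on $\mathcal S$ by rounding. On $\mathcal S$ we have $\phi_\Sigma\le T^d$, so $p$ is uniformly within $\eta$ of the sum of its first $N$ components. Each component has the form

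$$h(x)=v\exp(-\|\Omega x-u\|^2/2),\qquad0\le v\le T^d,\quad\|\Omega\|\le T,$$

with $\Omega=\Sigma^{-1/2}$ and $u=\Omega Z_k$. If $\|u\|>\sqrt d\,nT+n$, then $h\le T^de^{-n^2/2}\le\eta/n$ on $B_n$, and we round $h$ to zero. Otherwise the $1+d^2+d$ parameters $(v,\Omega,u)$ are bounded by a fixed power of $n$, and so are the derivatives of $h(x)$ with respect to them, for $x\in B_n$. We round these parameters to a grid whose mesh is a suitable fixed power of $1/n$. In this way every component is within $\eta/n$, on $B_n$, of one of at most $n^{C_0}$ functions, where $C_0$ depends only on $d$ and $a_2$.

Thus every density arising from $\mathcal S$ is within $2\eta$, on $B_n$, of one of at most $n^{C_0N}$ sums. For each sum that occurs, choose one such density $q$. Then every $p$ arising from $\mathcal S$ satisfies $p\le q+4\eta$ on $B_n$ for one of the chosen $q$. If all $Y_j$ lie in $B_n$, it follows that on $\mathcal S$

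$$R(p)\le\bar R:=\sum_q\prod_{j=1}^n\frac{(q(Y_j)+4\eta)\mathbb 1_{B_n}(Y_j)}{p_0(Y_j)}.$$

For large $n$ we have $\mathbb E\bar R\le n^{C_0N}(1+2^{d+2}/n)^n\le n^{(C_0+1)N}$. Hence, outside an event of probability at most $\mathbb P(D<N^{-N/4})+nP_0(B_n^c)+n^{-N}$, we have both $D\ge N^{-N/4}$ and $R\le n^{(C_0+2)N}$ on $\mathcal S$.

Let $C=C_0+5$ and $\mathcal A=\{d_H^2(p,p_0)>CN\log n/n\}$. Outside the exceptional event, writing $R=\sqrt R\sqrt R$ on $\mathcal S$ gives

$$Q(\mathcal A\mid\boldsymbol Y)\le N^{N/4}\Big(\int_{\mathcal S^c}R\,dQ+n^{(C_0+2)N/2}\int_{\mathcal A}\sqrt R\,dQ\Big).$$

Now $\mathbb ER(p)\le1$ for every $p$, and on $\mathcal A$

$$\mathbb E\sqrt{R(p)}=\big(1-d_H^2(p,p_0)/2\big)^n\le n^{-CN/2}.$$

By Fubini's theorem and (7), the bound on $Q(\mathcal A\mid\boldsymbol Y)$ has expectation at most $N^{N/4}(N^{-N/3}+n^{-3N/2})\le2N^{-N/12}$. Adding the probability of the exceptional event, and using $n^{-N}\le N^{-N/12}$, completes the proof. ∎

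### 7.3 Proof of Proposition 7

We first replace $H$ by a discrete law. Let $\ell=\lceil(b+d+1)\log n\rceil$, and partition $B_a$ into $O\big((1+a/(\sigma\sqrt\ell))^d\big)$ cubes of diameter at most $\sigma\sqrt\ell$. The polynomials of degree below $20\ell$ form a space of dimension at most $(20\ell)^d$. By Carathéodory's theorem, the restriction of $H$ to a cube can be replaced by a measure with at most that many atoms which gives the same integral to each of these polynomials. The atoms can be taken in the closed cube and in the support of $H$. Summing over the cubes gives a probability

$$H'=\sum_{k\le K}w_k\delta_{z_k},\qquad w_k>0,\quad K\lesssim\bar K.$$

Fix $x$ and a cube, and put $u(z)=\|S^{-1/2}(x-z)\|^2/2$. If $u\ge\ell$ throughout the cube, then $e^{-u}\le e^{-\ell}$ there. Otherwise $u\le(\sqrt{2\ell}+\sqrt\ell)^2/2\le3\ell$ throughout the cube, and

$$\Big|e^{-u}-\sum_{j<10\ell}\frac{(-u)^j}{j!}\Big|\le\frac{(3\ell)^{10\ell}}{(10\ell)!}\le\Big(\frac{3e}{10}\Big)^{10\ell}\le e^{-\ell}.$$

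In both cases $e^{-u}$ is within $e^{-\ell}$, on the cube, of a polynomial in $z$ of degree below $20\ell$. Therefore

$$\sup_x|p_{H,S}(x)-p_{H',S}(x)|\le2\sigma^{-d}e^{-\ell}\le2n^{-b-1}.\tag{8}$$

We now ask the first $K$ sticks and atoms to imitate $H'$. Put $v_k=w_k/\sum_{l\ge k}w_l$, so that $w_k=v_k\prod_{l<k}(1-v_l)$. For $\delta=n^{-c}$ with $c\ge3$, consider the event

$$\mathcal E=\big\{\|\Sigma-S\|\le\delta,\ \ |V_k-v_k|\le\delta\text{ and }\|Z_k-z_k\|\le\delta\text{ for all }k\le K\big\}.$$

On $\mathcal E$ we have $|W_k-w_k|\le K\delta$ for $k\le K$, and $\Sigma\ge\sigma^2I/2$. On the convex set $\{\Sigma\ge\sigma^2I/2\}$, the kernel $\phi_\Sigma(x-z)$ and its first derivatives in $(z,\Sigma)$ are $O(\sigma^{-d-2})$, uniformly in $x$ and $z$. So on $\mathcal E$,

$$p\ge\sum_{k\le K}W_k\phi_\Sigma(\cdot-Z_k)\ge p_{H',S}-O(K^2\sigma^{-d-2}\delta).$$

Both $K$ and $1/\sigma$ are bounded by fixed powers of $n$. We can thus fix $c$ so that the last error is at most $n^{-b-1}$. By (8), $\mathcal E$ then implies $p\ge p_{H,S}-n^{-b}$.

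Finally, $\|z_k\|\le\sqrt d\,A(\log(1/\delta))^{1/r}$, so Lemma 5, (3) and (F$_r$) give

$$Q(\mathcal E)\ge\Big(\min(\delta^\theta,\theta\delta)\,\frac{\theta^*\delta^\gamma}{\theta^*+n_++K}\Big)^KG(\|\Sigma-S\|\le\delta).$$

Since $n\le n_+$, the expression in the large parentheses is at least a fixed negative power of $n_+$. ∎

### 7.4 Proof of Theorem 4

We use one approximation result, Proposition 1 of Shen et al. (2013). If $p_0$ is $\beta$-smooth with tail parameter $\tau$, then for all small $\sigma$ there is a probability $H_\sigma$, supported in a centered ball of radius $O((\log(1/\sigma))^{1/\tau})$, such that $d_H(p_0,p_{H_\sigma,\sigma^2I})\lesssim\sigma^\beta$.

Write $\beta=\beta_i$ and set

$$\sigma=(\Lambda/n)^{1/(2\beta+d^*)},\qquad\rho=n\sigma^{2\beta}=\Lambda\sigma^{-d^*}.$$

Then $1/n\le\sigma\to0$ and $\rho\ge n^{d^*/(2\beta+d^*)}$. Take $a=A(\log n)^{1/\tau}$ with $A$ so large that $H_\sigma(B_a)=1$ and $nP_0(B_a^c)\to0$. We may then assume that all $Y_j$ lie in $B_a$.

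Let $H$ be the mixture of $H_\sigma$ and the uniform law on $B_a$ with weights $1-1/n$ and $1/n$, and put $q=p_{H,\sigma^2I}$. Then $d_H^2(q,p_0)\lesssim\sigma^{2\beta}+1/n\lesssim\rho/n$, and $q\gtrsim1/(na^d)$ on $B_a$. Since $p_0$ is bounded, both $q$ and $u=\sqrt{q/p_0}$ are at least $n^{-2}$ on $B_a$ for large $n$.

For $u\ge n^{-2}$ we have

$$-\log u\le(1-u)+8(1-u)^2\log n.$$

This follows from Taylor's formula if $u\ge1/2$, and from $-\log u\le2\log n$ otherwise. Under $P_0$, the variable $1-u$ has mean $d_H^2(q,p_0)/2$ and second moment at most $d_H^2(q,p_0)$. The inequalities of Chebyshev and Markov thus give $-\log R(q)\le O_P(\rho\log n)$.

Apply Proposition 7 with $S=\sigma^2I$ and $b=3$. Here $\bar K\log n_+\lesssim\sigma^{-d}\Lambda\log n\le\rho\log n$ and $\sigma^{-\kappa}\le\rho$. So (G3) gives $Q(p\ge q-n^{-3})\ge e^{-C\rho\log n}$. On this event $R(p)\ge(1-1/n)^nR(q)\ge R(q)/4$. Hence $-\log D\le O_P(\rho\log n)$, uniformly in $\boldsymbol X_{-i}$.

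Given $M\to\infty$, let $N=\lceil M\rho\rceil$. Then $N\ge(\log n)^2$ eventually and $N\log N\gtrsim M\rho\log n$, so $\mathbb P(D<N^{-N/4})\to0$. Since $N\log n/n\lesssim M\epsilon_i^2=o(M^2\epsilon_i^2)$, Theorem 6 and (5) give the claim. ∎

### 7.5 Details for Example 1

The density $p_0$ equals $p_{F_0,1}$ with $F_0=(\delta_0+N(0,1))/2$. For an integer $a\ge1$, let $\Delta_a$ be its total variation distance from the set $\{p_{F,\Sigma}:F(B_a)=1,\ \Sigma>0\}$.

We claim that $\Delta_a>0$. Otherwise there is an approximating sequence, along which $\Sigma$ must stay bounded. Weak compactness then gives $P_0=F*N(0,\Sigma)$ with $F(B_a)=1$ and $\Sigma\ge0$. The growth of the moment generating function forces $\Sigma=2$, which exceeds the variance $3/2$ of $P_0$, a contradiction.

Choose increasing integers $n_a$ with $\Delta_a\ge2n_a^{-1/4}$. Choose $F^*$ with a positive continuous density and $F^*(B_a^c)\le e^{-n_a^2}$ for every $a$. The prior mean of $F_1$ is $F^*$, so the event $\{F_1(B_1)\ge1/2,\ 1\le\Sigma\le2\}$ has positive prior probability. On it $p(x)\gtrsim e^{-x^2}$, so the law of large numbers gives $D\ge e^{-Cn}$ with probability tending to one.

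Now let $n=n_a$ and $a\to\infty$. By Markov's inequality, the event $\{F_1(B_a^c)>1/n\}$ has prior probability at most $ne^{-n^2}$. By (5) and $\mathbb ER\le1$, its posterior probability tends to zero. Outside this event,

$$d_H(p,p_0)\ge\Delta_a-1/n\ge n^{-1/4}.$$

Hence (1) is not a contraction rate. ∎
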